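# HOW MANY SAMPLES DOES THE GRAPH SAVE? THRESHOLDS FOR THE LAPLACIAN BOOLEAN RELAXATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The graph-guided Boolean relaxation of sparse regression places a Laplacian penalty on the support indicator. This penalty never helps the relaxation to be exact, so any benefit must come from its fractional solutions. We determine that benefit for Gaussian designs with $d$ features, $k$ nonzero coefficients of arbitrary signs, and noise variance $\gamma^2$. It is governed by one graph parameter $\Lambda\le d/k$. On every connected graph with comparable degrees, recovery has a sharp threshold at $2(1+\gamma^2)k\log\Lambda$ samples when $\Lambda\to\infty$. On lattices of every dimension we also find the order of the threshold when $\Lambda$ is bounded, through a connection with the divisible sandpile. The relaxation can then locate the support from polynomially fewer samples than the support has elements. For a large cluster in a planar grid, the threshold has order $\sqrt d$, whatever the size of the cluster. Our lower bounds hold simultaneously for all tuning parameters.

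## 1 INTRODUCTION

A graph on the features is given to a sparse regression in the hope that it can replace some of the data. The paper *Graph-Guided Sparse Learning via Boolean Relaxation* (Anonymous), which we call GGSL, penalizes the cut of the support and relaxes the resulting problem to

$$\min_{u\in\Omega}\ \tfrac12\,y^\top\big(\rho^{-1}X\operatorname{diag}(u)X^\top+I\big)^{-1}y+\mu\,u^\top Lu,\qquad \Omega=\{u\in[0,1]^d:\|u\|_1\le k\}.\tag{1}$$

Here $\rho>0$, $\mu\ge0$, and $L$ is the graph Laplacian. A solution $\hat u$ is rounded by selecting feature $i$ with probability $\hat u_i$.

We use the regression model of GGSL. The design $X\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1)$ entries. The vector $w$ equals $\pm k^{-1/2}$ on a set $S$ of size $k$, with arbitrary signs, and vanishes elsewhere. Given $X$, the response is $y\sim\mathcal N(Xw,\gamma^2I)$. We fix $\gamma>0$ and put $\sigma^2=1+\gamma^2$. The expected fraction of $S$ selected by rounding $u$ is its **accuracy**,
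$$A(u)=\frac1k\sum_{i\in S}u_i.$$

GGSL proves conditions under which $\hat u=1_S$. The graph cannot help with this event. The vector $L1_S$ is nonnegative on $S$ and nonpositive off $S$, so if $1_S$ meets the optimality conditions at $(\rho,\mu)$, it also meets them at $(\rho,0)$. We therefore ask:

> *With the best tuning, how many samples does (1) need to reach a given accuracy, and which property of the graph decides this?*

**Conventions.** The graph is simple and connected, and its maximum degree $\Delta$ is at most a constant times its minimum degree. We scale $L$ to be the combinatorial Laplacian divided by $2\Delta$. Then $P=I-L$ is symmetric, stochastic and positive semidefinite. For fixed $a\in(0,1)$, define

$$\mathcal E(u)=u^\top Lu,\qquad \Lambda(u)=\frac{d}{k^2}\,\mathcal E(u),\qquad \Lambda_a=\min\{\Lambda(u):u\in\Omega,\ A(u)\ge a\}.\tag{2}$$

Thus $\Lambda_a$ is the least roughness of an accurate vector. On $\Omega$ we always have $\Lambda(u)\le d/k$.

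Limits are taken as $k\to\infty$ and $d/k\to\infty$, and "whp" means with probability tending to one. Constants $c,C$ may depend on all fixed parameters.

### 1.1 RELATED WORKS

The first line of related work studies exactness of Boolean relaxations (Pilanci et al., 2015; Wang et al., 2023; GGSL). Its Gaussian guarantees need at least order $k\log d$ samples. Without a graph, the constant $2$ is familiar from the Lasso (Wainwright, 2009), and the factor $1+\gamma^2$ from correlation screening (Fletcher et al., 2009).

The second line estimates structured vectors. On bounded-degree graphs, Hegde et al. (2015) use $O(k+r\log(d/r))$ samples for a support with $r$ components, and Barik et al. (2017) show that their bound is tight in general. These results concern the coefficients and do not go below $k$. Balakrishnan et al. (2012) locate a block from fewer measurements, but its entries must be positive. Quadratic statistics are known to detect a regression signal of unknown signs from few samples (Ingster et al., 2010). In the normal means model, Laplacian relaxations of the scan statistic have been analyzed for detection (Sharpnack et al., 2012), and their guarantees on lattices are suboptimal (Sharpnack et al., 2013a).

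We also use the divisible sandpile (Levine & Peres, 2009; Levine et al., 2016). The growth rates $M(t)$ in Section 2.3 were established on $\mathbb Z^D$ by Bou-Rabee & Panagiotis (2026). We prove the finite-torus estimates that we need, and claim no novelty for those rates.

### 1.2 A MOTIVATING EXAMPLE

Let $S$ be a cube in the $D$-dimensional torus. With $\mu=0$, the threshold is $2\sigma^2k\log(d/k)$. With the best $\mu$, it is as follows. The middle column is sharp including its constant, and the right column gives the order.

| $D$ | $k\ll d^{D/(D+2)}$ | $d^{D/(D+2)}\lesssim k\le d^{1-\alpha}$, with $\alpha>0$ fixed |
|---|---|---|
| 1 | $2\sigma^2k\log(d/k^3)$ | $(kd)^{1/4}$ |
| 2 | $2\sigma^2k\log(d/k^2)$ | $\sqrt d$ |
| 3 | $2\sigma^2k\log(d/k^{5/3})$ | $d^{3/4}k^{-1/4}$ |
| 4 | $2\sigma^2k\log(d/k^{3/2})$ | $dk^{-1/2}\log(2+k^{3/2}/d)$ |
| $\ge5$ | $2\sigma^2k\log(d/k^{1+2/D})$ | $dk^{-2/D}\log^{2/D}(2+k^{1+2/D}/d)$ |

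For example, a square of $k=d^{0.9}$ pixels with unknown signs is located once $n\gg k^{5/9}$.

### 1.3 CONTRIBUTIONS

1. **General graphs.** We find the threshold of (1), with its constant, whenever $\Lambda_a\to\infty$ (Theorem 3.1).
2. **Fewer samples than coefficients.** On tori we find its order for every support with bounded $\Lambda_a$, with no logarithmic gap (Theorem 3.2).
3. **The role of the penalty.** On the random graph of GGSL, the Laplacian saves nothing to first order. For lattice clusters, another quadratic penalty reaches the minimax order $\sqrt{k\log d}$ (Section 4).

## 2 THE RELAXATION AS A SMOOTHING PROBLEM

Section 2.1 rewrites (1) in terms of squared correlations. Section 2.2 measures how much noise a smooth vector can fit, and Section 2.3 gives finer estimates on tori. The proofs are in the supplementary material.

### 2.1 AN EXACT REFORMULATION

Complete $y/\|y\|_2$ to an orthonormal basis of $\mathbb R^n$ that depends only on $y$. In this basis, let $g^\top=y^\top X/\|y\|_2$ be the first row of $X$, and let $Z$ contain the other rows. Write $g^2=(g_i^2)_i$ and

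$$\Psi_\rho(u)=\min_{v\in\mathbb R^{n-1}}\Big\{\sum_iu_i\big(g_i+(Z^\top v)_i\big)^2+\rho\|v\|_2^2\Big\}\le\langle u,g^2\rangle .$$

**Theorem 2.1.**

*(a) Every solution $\hat u$ of (1) maximizes $\Psi_\rho-\kappa\mathcal E$ over $\Omega$, where $\kappa=2\mu(\rho+\Psi_\rho(\hat u))^2/(\rho\|y\|_2^2)$.*

*(b) Let $n\to\infty$, $\rho=(n+d)^3$ and $\mu=\kappa_0n\sigma^2/(2\rho)$. Then $\kappa=(1+o_P(1))\kappa_0$, and $\Psi_\rho(u)=\langle u,g^2\rangle-o_P(1)$ uniformly on $\Omega$.*

*(c) Put $\theta=\|y\|_2^2/(\sigma^4k)$ and $\Sigma=I-ww^\top/\sigma^2$. Given $y$, the rows of $Z$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of $g$. The conditional density of $g$ is at most $\sigma/\gamma$ times that of $\mathcal N(\sqrt{k\theta}\,w,I)$.*

*Parts (a) and (b) hold with any positive semidefinite matrix in place of $L$.*

By (c), it suffices to prove our probability statements conditionally on $y$, with $g=\sqrt{k\theta}\,w+z$ and $z\sim\mathcal N(0,I)$. We do so from now on. Note that $\sigma^2k\theta=n+O_P(\sqrt n)$.

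Write $g^2=1+\theta1_S+\zeta$, where the $\zeta_i$ are independent and centered. Let $h_t=\sum_{s=0}^{t-1}P^s\zeta$, so that $Lh_t=\zeta-P^t\zeta$. For $\kappa>0$, completing the square gives

$$J_\kappa(u):=\langle u,g^2\rangle-\kappa\mathcal E(u)=\langle u,\,1+\theta1_S+P^t\zeta\rangle-\kappa\,\mathcal E\Big(u-\frac{h_t}{2\kappa}\Big)+\text{const}.\tag{3}$$

We abbreviate $\bar\kappa=\kappa k/d$, so that $\kappa\mathcal E(u)=k\bar\kappa\Lambda(u)$.

Replacing $u$ by $\min(u+c,1)$ does not increase $\mathcal E$. Hence a maximizer of $J_\kappa$, and a minimizer $f$ in (2), can be chosen with mass exactly $k$. We fix such an $f$.

### 2.2 HOW MUCH NOISE A SMOOTH VECTOR CAN FIT

**Lemma 2.2.** *Suppose that $P^s(x,x)-1/d\le Cs^{-D/2}$ for all $x$ and $s\ge1$, where $D\ge1$. This always holds with $D=1$. Let $\xi$ have independent coordinates with equal means and bounded eighth moments, and let $\bar\xi$ be their average. For each $t\ge1$ there is a random $R\geq 0$ with $\mathbb ER\le C$ such that, for all $\|\varphi\|_1\le2k$,*

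$$|\langle\varphi,P^t\xi-\bar\xi\rangle|\le Rk\,t^{-D/4}\big(t\Lambda(\varphi)\big)^{1/8},\qquad|\langle\varphi,\xi-\bar\xi\rangle|\le Rk\,\Lambda(\varphi)^{1/8}.$$

The next result says that roughness $x$ allows a fit of about $2k\log x$ to pure noise.

**Theorem 2.3.** *Fix $\eta\in(0,1]$.*

*(a) Uniformly over $u\in\Omega$,*
$$k^{-1}\langle u,g^2\rangle\le\theta A(u)+(2+\eta)(1-A(u))\log(1+\Lambda(u))+O_P(1+\sqrt\theta),$$
*and $k^{-1}\langle u,g^2\rangle\ge\theta A(u)-O_P(1+\sqrt\theta)$.*

*(b) There is a constant $x_0$ such that the following holds whp. For every $x$ with $x_0\le x\le d/(x_0\max(n,k))$, some $u\in\Omega$ has $\Lambda(u)\le x$ and $\inf_{\rho>0}\Psi_\rho(u)\ge(2-\eta)k\log x$.*

### 2.3 TORI AND THE DIVISIBLE SANDPILE

Let the graph be the torus $(\mathbb Z/N\mathbb Z)^D$, with $D$ fixed and $d=N^D$. For $t\ge2$, put

$$M(t)=\begin{cases}t^{1-D/4},&D\le3,\\ \log t,&D=4,\\ (\log t)^{2/D},&D\ge5.\end{cases}$$

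In every dimension, $M(t)/t\ge ct^{-D/4}$.

**Lemma 2.4.** *Suppose $\theta=O(1)$.*

*(a) Whp, for all $2\le t\le N^2$, we have $\|P^t\zeta\|_\infty\le Ct^{-D/4}\log d$ and $\|h_t\|_\infty\le CM(t)\log d$.*

*(b) For each such $t$ and each vertex $x$,*
$$\mathbb E\,h_t(x)^2+\mathbb E\max_{\operatorname{dist}(x,x')\le2\sqrt t}\big(-h_t(x')\big)_+^2\le CM(t)^2.$$

Let $\chi_i+1$ be independent $\chi^2_1$ variables. The sandpile *odometer* is defined by $V_0=0$ and $V_{s+1}=(PV_s+\chi)_+$. We will use it to bound from below the mass that the relaxation spends on noise.

**Lemma 2.5.** *There is $c_0>0$ such that, if $T=o(N^2)$, then whp every power of two $t\in[2,T]$ satisfies*
$$\|V_t\|_1\ge c_0\,dM(t),\qquad\|V_t\|_\infty\le CM(t)\log d.$$

## 3 SAMPLE THRESHOLDS ON RANDOM INSTANCES

Let $A^{\max}$ be the supremum of $A(\hat u)$ over all $\rho>0$, all $\mu\ge0$ and all solutions of (1). A bound on $A^{\max}$ covers cross-validation, and even tuning by an oracle that knows $S$.

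**Theorem 3.1 (General graphs).** *Fix $a\in(0,1)$ and $\delta>0$, and suppose $\Lambda_a\to\infty$.*

*(i) If $n\ge(2+\delta)\sigma^2k\log\Lambda_a$, there are deterministic $\rho,\mu$ for which every solution satisfies*
$$1-A(\hat u)\le(1+2/\delta)(1-a)+o_P(1).$$

*(ii) If $n\le(2-\delta)\sigma^2k\log\Lambda_a$, then $A^{\max}\le a$ whp.*

In the examples below, $\log\Lambda_a$ is asymptotically independent of $a$. The best accuracy then jumps from $0$ to $1$ at $2\sigma^2k\log\Lambda_a$.

**Theorem 3.2 (Tori).** *Fix $a\in(0,1)$ and $\alpha>0$. Let $S$ be any subset of the $D$-dimensional torus with $k\le d^{1-\alpha}$ and $\Lambda_a=O(1)$. Let $T$ be the least power of two with $T\ge\max(2,1/\Lambda_a)$, and put*
$$n_*=k\,M(T)/T.$$

*(i) If $n/n_*\to\infty$, there are deterministic $\rho,\mu$ for which every solution satisfies $A(\hat u)\ge a-o_P(1)$.*

*(ii) If $n/n_*\to0$, then $A^{\max}\le a+o_P(1)$.*

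The proofs are in Sections E and F. The threshold $n_*$ comes from two competing requirements. The signal can pay for the roughness of $S$ only if $\bar\kappa\lesssim\theta T$. At the critical scale, noise absorbs mass of order $dM(T)/\kappa$, which fits within the budget $k$ only if $\bar\kappa\gtrsim M(T)$.

## 4 CONSEQUENCES FOR SPECIFIC GRAPHS

### 4.1 THE TWO-BLOCK RANDOM ENSEMBLE

Suppose the spectral gap of $L$ is bounded below. Then $A(u)\ge a$ implies $\mathcal E(u)\ge c(a^2k-k^2/d)$, so $\Lambda_a\asymp d/k$. This covers expanders. It also covers the two-block random graph of GGSL with fixed $p>q>0$, which contains an Erdős–Rényi graph of density $q$.

The threshold is therefore $2\sigma^2k\log(d/k)$. The choice $\mu=0$ already attains it: use Theorem 2.1(b), compare $\hat u$ with $1_S$, and apply Theorem 2.3(a) with $\Lambda(\hat u)\le d/k$. On this ensemble, the graph can change only lower-order terms.

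### 4.2 CLUSTERS IN LATTICES

Let $|\partial S|$ be the number of edges leaving $S$.

**Proposition 4.1.** *On the torus, $\ c\,d/k^{1+2/D}\le\Lambda_a\le C\,d\,|\partial S|^2/k^3$.*

If $|\partial S|=O(k^{1-1/D})$, then $\Lambda_a\asymp d/k^{1+2/D}$ for every $a$. Theorems 3.1 and 3.2 give the table of Section 1.2 for all such sets.

These are thresholds of the Laplacian relaxation, and the statistical limit is lower. GGSL allows any positive semidefinite matrix $H$ in place of $L$. A Fourier cutoff, as used for detection by Sharpnack et al. (2013b), reaches that limit.

**Proposition 4.2.** *On the torus, let $d^\alpha\le k\le d^{1-\alpha}$ and $|\partial S|=O(k^{1-1/D})$.*

*(i) If $n/\sqrt{k\log d}\to\infty$, then (1), with $L$ replaced by a suitable Fourier projection and suitably tuned, has $A(\hat u)\to1$ in probability.*

*(ii) If $n/\sqrt{k\log d}\to0$, then every $\Omega$-valued estimator has worst-case expected accuracy $o(1)$ over cubes of size $k$ and signs.*

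## 5 CONCLUSION

The Laplacian penalty helps support recovery through fractional solutions, and $\Lambda_a$ determines by how much. The saving is negligible on expanders, can be a constant factor for small lattice clusters, and is polynomial for large ones. We have assumed an isotropic Gaussian design, equal coefficient magnitudes and known $k$. The constants in Theorem 3.2, and the case of bounded $\Lambda_a$ on general graphs, remain open.

# Supplementary Material

## A PROOF OF THEOREM 2.1

Write $U=\operatorname{diag}(u)$ and $e=y/\|y\|_2$. For $Q\succ0$ we have $1/(e^\top Q^{-1}e)=\min\{v^\top Qv:v^\top e=1\}$. Taking $Q=\rho I+XUX^\top$ shows that the objective of (1) equals
$$\frac{\rho\|y\|_2^2}{2(\rho+\Psi_\rho(u))}+\mu\mathcal E(u).$$
Its gradient at $\hat u$ is a negative multiple of the gradient of $\Psi_\rho-\kappa\mathcal E$. The latter function is concave, which proves (a).

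Dropping the term $v^\top ZUZ^\top v$ gives $\Psi_\rho(u)\ge\langle u,g^2\rangle-\|ZUg\|_2^2/\rho$. Both $\|Z\|_{\rm op}^2$ and $\|g\|_2^2$ are $O_P(n+d)$, and $\|y\|_2^2=(1+o_P(1))n\sigma^2$. This proves (b).

Given $y$, the rows of $X$ are independent with laws $\mathcal N(y_jw/\sigma^2,\Sigma)$. After rotation, $g\sim\mathcal N(\sqrt{k\theta}\,w,\Sigma)$ and $Z$ is as stated. Since $\Sigma\preceq I$, the density ratio is at most $(\det\Sigma)^{-1/2}=\sigma/\gamma$. ∎

## B PROOF OF LEMMA 2.2

**The case $D=1$ always holds.** This is a standard path argument (see Aldous & Fill, 2002, Chapter 6). Let $F=P^s(x,\cdot)-1/d$, and suppose $q=F(x)>0$. Since $\lambda(1-\lambda)^s\le1/s$ on $[0,1]$, the spectral expansion gives $\mathcal E(F)\le q/s$.

The set $W=\{F>q/2\}$ is a proper subset of the vertices, and $|W|\le2/q$. Let $\Delta_0$ be the minimum degree.

- If $|W|\le\Delta_0/2$, half the neighbors of $x$ lie outside $W$. Then $\mathcal E(F)\ge cq^2\geq cq^3$.
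- Otherwise, take a shortest path from $x$ to $W^c$, of length $\ell$. Its first $\ell-1$ vertices have their neighborhoods inside $W$, and taking every third vertex gives disjoint neighborhoods. So $\ell\le1+3|W|/\Delta_0\le10/(q\Delta_0)$. Cauchy–Schwarz along the path gives $\mathcal E(F)\ge q^2/(8\Delta\ell)\ge cq^3$.

In both cases $q\le Cs^{-1/2}$.

**The inequalities.** We have $\|(I-P^s)\varphi\|_1\le4k$ and $\|(I-P^s)\varphi\|_2^2\le s\mathcal E(\varphi)$. By interpolation,
$$\|(I-P^s)\varphi\|_{8/7}\le(4k)^{3/4}(s\mathcal E(\varphi))^{1/8}\le Ck\,d^{-1/8}(s\Lambda(\varphi))^{1/8}.$$
Also $\|P^s(x,\cdot)-1/d\|_2^2=P^{2s}(x,x)-1/d$. The Marcinkiewicz–Zygmund inequality therefore gives $\mathbb E\|P^s\xi-\bar\xi\|_8\le Cd^{1/8}s^{-D/4}$. Now write
$$P^t\xi-\bar\xi=\sum_{s=t,2t,4t,\dots}(I-P^s)(P^s\xi-\bar\xi)$$
and apply Hölder's inequality to each term. The series converges geometrically because $1/8<D/4$. For the second inequality, take $t=1$ and bound the additional term $(I-P)(\xi-\bar\xi)$ in the same way. ∎

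## C PROOF OF THEOREM 2.3

(a) We have $\sum_{i\in S}|g_i^2-\theta|=O_P(k(1+\sqrt\theta))$. This handles the coordinates in $S$ and gives the lower bound.

For the others, let $\xi_i=\exp(z_i^2/(8(2+\eta)))$, which has a finite eighth moment. By Lemma 2.2, $\langle u,\xi\rangle\le R'k(1+\Lambda(u))^{1/8}$ on $\Omega$, with $1\le R'=O_P(1)$. Put $b=k^{-1}\sum_{i\notin S}u_i\le1-A(u)$. Jensen's inequality gives
$$\frac1k\sum_{i\notin S}u_iz_i^2\le8(2+\eta)\,b\log\frac{R'(1+\Lambda(u))^{1/8}}{b}\le(2+\eta)\,b\log(1+\Lambda(u))+O_P(1).$$

(b) Let $\ell$ be an integer with $x_0\max(n,k)\le\ell\le2d/x_0$. Let $W$ consist of the $\ell$ indices outside $S$ with the largest $z_i^2$. For large $x_0$, each of the following holds with probability at least $1-e^{-c\ell}$.

- Every $i\in W$ has $z_i^2\ge(2-\eta/2)\log(d/\ell)$. Indeed, the number of indices outside $S$ above this level is binomial with mean at least $2\ell$.
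- The projection of $g_W$ onto the row space of $Z_W$ carries at most a fraction $\eta/8$ of $\|g_W\|_2^2$. Indeed, $Z_W$ is standard Gaussian given $g$, so its row space is uniformly distributed, of dimension at most $\ell/x_0$.

Take a union bound over $\ell$. Given $x$, choose $\ell=\lceil d/x\rceil$ and $u=(k/\ell)1_W$. Then $\Lambda(u)\le d\|u\|_2^2/k^2\le x$. Moreover, $\Psi_\rho(u)$ is at least $k/\ell$ times the squared distance from $g_W$ to that row space. For large $x_0$, this is at least $(2-\eta)k\log x$. ∎

## D PROOF OF LEMMAS 2.4 AND 2.5

The eigenvalue of $L$ at frequency $\omega\in(2\pi/N)\mathbb Z^D\cap(-\pi,\pi]^D$ is comparable to $|\omega|^2$. Hence the hypothesis of Lemma 2.2 holds with the dimension $D$, and $P^s(x,x)\asymp(1+s)^{-D/2}$ for $s\le2N^2$. For $G_t=\sum_{s<t}P^s$ and $2\le t\le N^2$, it follows that

$$\|G_t(x,\cdot)\|_2^2=\sum_{s,s'<t}P^{s+s'}(x,x)\asymp\begin{cases}t^{2-D/2},&D\le3,\\ \log t,&D=4,\\ 1,&D\ge5.\end{cases}\tag{4}$$

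**Proof of Lemma 2.4.** The $\zeta_i$ are uniformly subexponential. By Bernstein's inequality, a fixed vector $b$ has $|\langle b,\zeta\rangle|\le C\|b\|_2\log d$ with probability at least $1-d^{-4}$. A union bound proves (a). The bound on $\mathbb Eh_t(x)^2$ follows from (4). It remains to bound the maximum.

*Case $D\le3$.* If $\operatorname{dist}(x,x')=r$, Parseval's identity gives
$$\|G_t(x,\cdot)-G_t(x',\cdot)\|_2^2\le\frac Cd\sum_{\omega\ne0}\min(t^2,|\omega|^{-4})(r|\omega|)^{1/2}\le CM(t)^2(r/\sqrt t)^{1/2}.$$
So $h_t(x)-h_t(x')$ has $L^{16}$ norm at most $CM(t)(r/\sqrt t)^{1/4}$. Dyadic chaining uses $O(2^{jD})$ links of length $O(2^{-j}\sqrt t)$ at level $j$. The maximum therefore has $L^{16}$ norm at most $CM(t)\sum_j2^{jD/16-j/4}\le CM(t)$.

*Case $D\ge4$.* Since $g_i^2\ge0$, we have $\mathbb Ee^{-\beta\zeta_i}\le\exp(\beta^2\mathbb Eg_i^4/2)$ for all $\beta\ge0$. Thus, for $b\ge0$, the variable $-\langle b,\zeta\rangle$ has a sub-Gaussian upper tail with variance proxy $C\|b\|_2^2$. The maximum runs over $O(t^{D/2})$ vertices, so (4) settles $D=4$.

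For $D\ge5$, split $h_t=h_s+(G_t-G_s)\zeta$ at $s=\lceil M(t)\rceil$. We have $-h_s\le(1+\theta)s$ deterministically, and $\|(G_t-G_s)(x,\cdot)\|_2\le Cs^{1-D/4}$. The maximum thus has $L^2$ norm at most $Cs+Cs^{1-D/4}\sqrt{\log t}\le CM(t)$. ∎

**Proof of Lemma 2.5.** Here $h_t=G_t\chi$. Induction on $s$ gives
$$V_s\le h_t+\|h_t\|_\infty+s\|P^t\chi\|_\infty.$$
The sup-norm bound follows from Lemma 2.4(a) with $\theta=0$.

Let $m_t=\mathbb EV_t(x)$, which does not depend on $x$. The odometer is nondecreasing in $t$ and in $\chi$, and $V_{r+s}\ge(P^sV_r+h_s)_+$. Harris's inequality, applied to the increasing event $\{h_s(x)>-m_r\}$, gives
$$m_{r+s}\ge\mathbb E(m_r+h_s(x))_+=m_r+\mathbb E(-h_s(x)-m_r)_+.$$
Iterating,
$$m_t\ge\lfloor t/s\rfloor\,\mathbb E(-h_s(x)-m_t)_+.\tag{5}$$

We claim that $m_t\ge cM(t)$. For bounded $t$, use $m_t\ge\mathbb E(\chi_x)_+$. For $D\le3$, use $m_t\ge\mathbb E(h_t(x))_+$, together with (4) and the bound $\mathbb Eh_t(x)^4\le C(\mathbb Eh_t(x)^2)^2$.

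For $D\ge4$ and large $t$, it suffices to find $s\le\sqrt t$ and a constant $c_1>0$ with
$$\mathbb P\big(-h_s(x)\ge c_1M(t)\big)\ge t^{-1/4},\tag{6}$$
because (5) then rules out $m_t\le c_1M(t)/2$.

*Case $D=4$.* Take $s=\lfloor\sqrt t\rfloor$. The entries of $G_s$ are bounded, so (4) gives $\log\mathbb Ee^{-\beta h_s(x)}\asymp\beta^2\log t$ for $0<\beta\le2$. The Paley–Zygmund inequality gives $-h_s(x)\ge c\beta\log t-\beta^{-1}\log2$ with probability at least $\frac14t^{-C\beta^2}$. A small fixed $\beta$ yields (6).

*Case $D\ge5$.* Take $s=\lceil\beta M(t)\rceil$. A ball of radius $C\sqrt s$ carries at least half of the total mass $s$ of $G_s(x,\cdot)$. With probability at least $e^{-Cs^{D/2}}$, we have $\chi\le-1/2$ throughout this ball. The contribution from outside is independent and has bounded variance, so it is at most $s/8$ with probability at least $1/2$. On both events, $-h_s(x)\ge s/8$. A small fixed $\beta$ again yields (6).

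Finally, changing one $\chi_i$ by $b$ changes $V_t$ by at most $t|b|$ in $\ell_1$. The Efron–Stein inequality gives $\operatorname{Var}\|V_t\|_1\le2dt^2$. Hence $\mathbb P(\|V_t\|_1<dm_t/2)\le Ct^{D/2}/d$. The sum over powers of two $t\le T$ is $O((T/N^2)^{D/2})=o(1)$. ∎

## E PROOF OF THEOREM 3.1

(i) Use Theorem 2.1(b) with $\kappa_0=d/(k(1+\Lambda_a))$, and put $x=\Lambda(\hat u)/(1+\Lambda_a)$. Comparison with $f$ gives, whp,
$$k^{-1}\langle\hat u,g^2\rangle-x/2\ge\theta a-O_P(1+\sqrt\theta).$$
Now apply Theorem 2.3(a). We have $\log(1+\Lambda(\hat u))\le\log(1+\Lambda_a)+\log(1+x)$, and $3\log(1+x)-x/2$ is bounded above. Therefore

$$(1-A(\hat u))\big(\theta-(2+\eta)\log(1+\Lambda_a)\big)\le(1-a)\theta+O_P(1+\sqrt\theta).\tag{7}$$

Divide by $\theta\ge(2+\delta-o(1))\log\Lambda_a$ and let $\eta\downarrow0$. This proves (i). Note that (7) does not require $\Lambda_a\to\infty$.

Part (ii) is the case $K=\Lambda_a$ of the next lemma.

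**Lemma E.1.** *Let $K\to\infty$ and $n\le(2-\delta)\sigma^2k\log K$. Whp, no solution for any $(\rho,\mu)$ has both $A(\hat u)\ge a$ and $\Lambda(\hat u)\ge K$.*

*Proof.* Suppose $\hat u$ is such a solution, and put $\hat\Lambda=\Lambda(\hat u)\in[K,d/k]$. Since $\max(n,k)\le Ck\log\hat\Lambda$, Theorem 2.3(b) applies with $x=\hat\Lambda^{1-\eta}$. The vector $u$ that it provides has $\mathcal E(u)\le\mathcal E(\hat u)$. Theorem 2.1(a) then forces $\Psi_\rho(\hat u)\ge\Psi_\rho(u)$.

We also have $\theta\le(2-\delta/2)\log\hat\Lambda$. So Theorem 2.3(a) gives
$$(2-\eta)(1-\eta)\log\hat\Lambda\le k^{-1}\langle\hat u,g^2\rangle\le\big(2+\eta-a\delta/2+o_P(1)\big)\log\hat\Lambda.$$
This fails whp when $\eta<a\delta/8$. None of the events used depends on $(\rho,\mu)$. ∎

## F PROOF OF THEOREM 3.2

Put $\psi=M(T)/T\le1$. We have $T\asymp1/\Lambda_a$. Proposition 4.1, proved independently in Section G, gives

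$$T\le CN^2k/d,\qquad k\psi\ge ckT^{-D/4}\ge c\sqrt k\,(d/k)^{D/4}\ge cd^{1/4}.\tag{8}$$

### F.1 PART (i)

If $n/k\to\infty$, the claim follows from (7). By passing to subsequences, we may assume $n=O(k)$.

Let $\varepsilon=(n_*/n)^{1/3}\to0$, so that $\psi\asymp\varepsilon^3\theta$. Use Theorem 2.1(b) with $\kappa_0=\varepsilon^{-2}M(T)d/k$. Then $\bar\kappa/T\asymp\varepsilon\theta$ whp, and $\hat u$ maximizes $J_\kappa$ up to $o_P(1)$.

We construct a feasible competitor that follows $h=h_T$. Define
$$B(x)=\max_{x'}\,(-h(x'))_+\Big(1-\frac{\operatorname{dist}(x,x')}{\sqrt T}\Big)_+.$$
Then $B+h\ge0$. The increment of $B$ along an edge at $x$ is at most $T^{-1/2}$ times the local maximum of $(-h)_+$ in Lemma 2.4(b). That lemma gives
$$\|B+h\|_1=O_P(dM(T)),\qquad\mathcal E(B)=O_P(dM(T)^2/T).$$

Set
$$u'=(1-\varepsilon)f+\frac{B+h}{2\kappa}+b,$$
where the constant $b$ makes the coordinates sum to $k$. The middle term has mass $O_P(\varepsilon^2k)$. By Lemma 2.4(a), its sup-norm is $O(\varepsilon^2(k/d)\log d)$ whp. So whp $0\le b\le\varepsilon k/d$, $u'\in\Omega$, and $A(u')\ge(1-\varepsilon)a$. The vector $v'=u'-h/(2\kappa)$ satisfies
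$$\kappa\mathcal E(v')\le2\kappa\mathcal E(f)+\mathcal E(B)/(2\kappa)=O_P(\varepsilon\theta k).$$

Let $\varphi=\hat u-u'$ and $x=T\Lambda(\varphi)$. Since $\sum_i\varphi_i\le0$, we have $\langle\varphi,1+\bar\zeta\rangle\le0$ whp. Also $\mathcal E(v'+\varphi)\ge\frac12\mathcal E(\varphi)-\mathcal E(v')$. Insert these bounds and (3) into $J_\kappa(\hat u)\ge J_\kappa(u')-o_P(1)$, and apply Lemma 2.2:

$$\begin{aligned}\theta k\big(A(u')-A(\hat u)\big)&\le\langle\varphi,P^T\zeta-\bar\zeta\rangle-\tfrac\kappa2\mathcal E(\varphi)+2\kappa\mathcal E(v')+o_P(1)\\&\le k\big(CR\,\varepsilon^3\theta\,x^{1/8}-c\,\varepsilon\theta x\big)+O_P(\varepsilon\theta k).\end{aligned}$$

Since $x^{1/8}\le1+x$ and $R=O_P(1)$, the right side is at most $O_P(\varepsilon\theta k)$. Hence $A(\hat u)\ge a-O_P(\varepsilon)$. ∎

### F.2 PART (ii)

Choose $\varepsilon\to0$ with $\varepsilon\ge1/\log d$ and $n\le n_0:=\varepsilon k\psi$. Then $\theta=O(\varepsilon\psi)$, and $n_0\ge d^{1/5}$ by (8). All events below are independent of the choice of $(\rho,\mu)$ and hold whp.

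Let $\hat u$ be any solution with $A(\hat u)\ge a$, and let $\kappa$ be as in Theorem 2.1(a). We show that $A(\hat u)\le a+o(1)$, uniformly.

**Step 1: the range of $\kappa$.** Put $K=1/\varepsilon$. Lemma E.1 gives $\Lambda(\hat u)\le K$, so $\langle\hat u,g^2\rangle\le3k\log K$ by Theorem 2.3(a).

Compare $\hat u$ with the vector from Theorem 2.3(b) for $\eta=1$ and $x=K^4$. This gives $3\log K\ge4\log K-\bar\kappa K^4$, so $\bar\kappa\ge(\log d)^{-4}$.

Comparison with $0$ gives $\kappa\mathcal E(\hat u)\le3k\log K$. Since $\mathcal E(\hat u)\ge c/k$ by Proposition 4.1, we get $\kappa\le d^2$.

Round $\kappa$ up to a multiple of $1/d$. Since $\mathcal E\le k$ on $\Omega$, the vector $\hat u$ still maximizes $\Psi_\rho-\kappa\mathcal E$ up to an additive $1$.

**Step 2: removing $\rho$.** For each of the $d^3$ possible values of $\kappa$, fix a maximizer $u^*$ of $J_\kappa$ on $\Omega$ that has mass $k$ and depends only on $g$. Put $U=\operatorname{diag}(u^*)$ and condition on $g$.

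The matrix $\Sigma^{1/2}U\Sigma^{1/2}$ has norm at most $1$ and trace in $[k-1,k]$. Since $n=o(k)$, Bernstein's inequality on a net of the sphere gives $ZUZ^\top\succeq(k/2)I$ with probability at least $1-e^{-ck}$. A chi-square bound gives $\|ZUg\|_2^2\le5n_0\langle u^*,g^2\rangle$ with probability at least $1-e^{-n_0}$. After a union bound, all these $\kappa$ and all $\rho$ satisfy
$$\Psi_\rho(u^*)\ge\langle u^*,g^2\rangle-2\|ZUg\|_2^2/k\ge(1-10\varepsilon\psi)\langle u^*,g^2\rangle.$$

Optimality of $u^*$ on the segment $[0,u^*]$ gives $\langle u^*,g^2\rangle\le2J_\kappa(u^*)$. Hence $J_\kappa(\hat u)+1\ge(1-20\varepsilon\psi)J_\kappa(u^*)$. Since $J_\kappa(\hat u)\le3k\log(1/\varepsilon)$, we conclude that
$$J_\kappa(u^*)-J_\kappa(\hat u)=o(k\psi).\tag{9}$$

Let $1+\lambda\ge0$ be a Lagrange multiplier for the budget. Then $u^*$ maximizes
$$\mathcal L(u)=J_\kappa(u)-(1+\lambda)(\|u\|_1-k)$$
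over $[0,1]^d$. In particular,
$$2\kappa(Lu^*)_i\ge g_i^2-1-\lambda\qquad\text{whenever }u_i^*<1.\tag{10}$$

**Step 3: a truncation inequality.** Let $t$ be the least power of two in $[2,T]$ with $c_0M(t)\ge4\bar\kappa$. If there is none, let $t=T$. In both cases $M(t)\le C(1+\bar\kappa)$, so Step 1 gives
$$M(t)/\kappa\le Cd^{-\alpha}\log^4d.\tag{11}$$

Put $t'=t\lceil\log d\rceil^8$, which is at most $N^2$ by (8). Define $r=P^{t'}\zeta$, $\tilde h=h_{t'}/(2\kappa)$ and $b=\|\tilde h\|_\infty$. Lemma 2.4(a) and (11) give
$$\|r\|_\infty=o(M(t)/t),\qquad b=o(1).$$

Let $F=\hat u-\tilde h-b$ and $\phi=F_+$. Then $0\le\phi\le\hat u$ and $A(\hat u)\le A(\phi)+2b$. We have $\mathcal E(F)\ge\mathcal E(F_+)+\mathcal E(F-F_+)$, edge by edge. So (3) gives
$$\mathcal L(\hat u-\phi)-\mathcal L(\hat u)\ge\langle\phi,\lambda-\theta1_S-r\rangle+\kappa\mathcal E(\phi).$$
The left side is at most $J_\kappa(u^*)-J_\kappa(\hat u)$. By (9),
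$$(\lambda-\theta-\|r\|_\infty)\|\phi\|_1+\kappa\mathcal E(\phi)\le o(k\psi).\tag{12}$$

**Step 4: weak smoothing, $c_0M(t)\ge4\bar\kappa$.** A noncentral chi-square variable stochastically dominates a central one. We may therefore couple the field $\chi$ of Lemma 2.5 so that $g^2-1\ge\chi$. We claim that
$$2\kappa u^*\ge V_s-s\lambda_+\qquad(0\le s\le t).$$
Where $u_i^*=1$, this holds because $\|V_t\|_\infty\le2\kappa$, by Lemma 2.5 and (11). Elsewhere, (10) gives $2\kappa u_i^*\ge(P(2\kappa u^*)+\chi-\lambda)_i$. Together with $u^*\ge0$, this proves the claim by induction on $s$.

Summing over the vertices at $s=t$ gives $2\kappa k\ge c_0dM(t)-dt\lambda_+$. Hence
$$\lambda\ge\frac{c_0M(t)}{2t}\ge c\psi.$$
Both $\theta$ and $\|r\|_\infty$ are thus $o(\lambda)$, and (12) yields $\|\phi\|_1=o(k)$. Then $A(\hat u)=o(1)$, contrary to $A(\hat u)\ge a$.

**Step 5: strong smoothing, $t=T$ and $4\bar\kappa>c_0M(T)$.** Let $i$ minimize $u^*-\tilde h$. Then $u_i^*\le k/d+2b<1$ and $(L(u^*-\tilde h))_i\le0$. By (10), $\lambda\ge r_i\ge-o(\psi)$.

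Now (12) gives $k\bar\kappa\Lambda(\phi)=o(k\psi)$. So $\Lambda(\phi)=o(1/T)$, which is eventually less than $\Lambda_a$. Since $\phi\in\Omega$, definition (2) forces $A(\phi)<a$. Therefore $A(\hat u)\le a+2b=a+o(1)$. ∎

## G PROOF OF PROPOSITIONS 4.1 AND 4.2

**Proof of Proposition 4.1.** The lower bound is Nash's argument. For $u\in\Omega$ with $A(u)\ge a$, and for $s\le N^2$,
$$a\sqrt k\le\|u\|_2\le\|P^su\|_2+\sqrt{s\mathcal E(u)}\le Cks^{-D/4}+\sqrt{s\mathcal E(u)}.$$
Taking $s$ to be a large multiple of $k^{2/D}$ gives $\mathcal E(u)\ge ck^{1-2/D}$.

For the upper bound, let $u$ be the average of the translates of $1_S$ over $\{0,\dots,r-1\}^D$, where $r=\lceil(1-a)k/|\partial S|\rceil$. Then $\|u-1_S\|_1\le(r-1)|\partial S|\le(1-a)k$. The increments of $u$ along edges are at most $1/r$ in absolute value, and their absolute values sum to at most $|\partial S|$. Hence $\mathcal E(u)\le|\partial S|/r\le C|\partial S|^2/k$. ∎

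**Proof of Proposition 4.2.** (i) Let $K\to\infty$ slowly and put $m=\lceil KN/k^{1/D}\rceil$. Let $\Pi$ project onto the frequencies $2\pi j/N$ with $\|j\|_\infty<m$, and take $H=I-\Pi$.

The product Fejér kernel of order $m$ is a probability vector in the range of $\Pi$. Its mass beyond distance $k^{1/D}/\sqrt K$ is $O(K^{-1/2})$. Its convolution $u'$ with $1_S$ therefore lies in $\Omega$, has mass $k$, and satisfies $Hu'=0$ and $A(u')=1-O(K^{-1/2})$.

The entries and the squared row norms of $\Pi$ are $O(K^D/k)$. Bernstein's inequality gives, whp,
$$\|\Pi\zeta\|_\infty\le C\sqrt{(1+\theta)K^D\log d/k}=o(\theta).$$

Use Theorem 2.1(b) with $\kappa_0=(n+d)^4$. Comparison with $0$ gives $\kappa\|H\hat u\|_2^2\le\|g\|_2^2$, so $\langle H\hat u,\zeta\rangle=o_P(1)$. Comparison with $u'$ then gives
$$\theta kA(\hat u)\ge\theta kA(u')-2k\|\Pi\zeta\|_\infty-o_P(1),$$
and so $A(\hat u)\to1$ in probability.

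(ii) We use the standard second-moment method (Ingster et al., 2010). Draw $S$ uniformly from a family of at least $cd/k$ disjoint cubes, and draw the signs uniformly. Let $Q_S$ be the law of $(X,y)$ given $S$. Let $Q_0$ make $X$ and $y\sim\mathcal N(0,\sigma^2I)$ independent.

Let $q$ be the mean of $k$ independent signs. Since $n=o(k)$, a Gaussian integral and Cauchy–Schwarz give
$$\mathbb E_{Q_0}\Big(\frac{dQ_S}{dQ_0}\Big)^2=\mathbb E(1-q/\sigma^2)^{-n}\le\mathbb Ee^{nq/\sigma^2+Cnq^2}\le2e^{n^2/k}.$$
The mutual information between $S$ and the data is thus at most $1+n^2/k=o(\log(d/k))$.

Given an estimate $u\in\Omega$, guess the cube $S'$ with probability $k^{-1}\sum_{i\in S'}u_i$, and guess arbitrarily with the remaining probability. This guess is correct with probability at least $\mathbb EA(u)$. Fano's inequality gives $\mathbb EA(u)\to0$. ∎
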